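# Sharp Node Densities for the Discretization of Distributed RBF Networks in Dimension $r\ge 2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many hidden nodes are needed to turn the wavelet inversion formula with a radial kernel on $R^r$, $r\ge2$, into an RBF (radial-basis-function) network by a quadrature rule with positive weights. Nodes are counted per cell of position and scale, and the error $\varepsilon\le1/2$ is measured in the operator norm on $L^2$. First, we consider kernels having at most a fraction $e^{-v(t)}$ of their energy outside radius $t\ge1$, where $v$ is nondecreasing and $v(t)\ge 6r\log t$. The least node density, over all such kernels and all node positions, is shown to be of exact order
$$\Big(1+\int_1^\infty \min\{v(t),\log(1/\varepsilon)\}\,\frac{dt}{t^2}\Big)^r .$$
In particular, this class contains a kernel with an exact discretization of finite density if and only if $\int_1^\infty v(t)t^{-2}dt<\infty$. Next, the exact order for the Mexican hat is shown to be $(\log(1/\varepsilon))^{1+r/2}$.

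## I. Introduction

RBF networks are closely connected with the continuous wavelet transform. Let $K\in L^2(R^r)$ be real and radial, write $\hat K(\xi)=\eta(|\xi|)$, and suppose that $0<c_K=\int_0^\infty\eta(s)^2ds/s<\infty$. In Theorem 2 of [1], Park proves the following form of Calderón's formula [2] for $f\in L^1\cap L^2$, with convergence in $L^2$:
$$f=\lim_{\delta\to0}\frac1{c_K}\int_\delta^\infty\!\!\int_{R^r}\Big\langle f,K\Big(\frac{\cdot-z}{\tau}\Big)\Big\rangle K\Big(\frac{\cdot-z}{\tau}\Big)\,dz\,\frac{d\tau}{\tau^{2r+1}}. \tag{1}$$
He observes that discretizing this "distributed" network produces elements of $S_1(K)$, the span of the translates and dilates of $K$. He leaves open the design of the discretization and the relation between its error and the number of nodes. Our objective is to find how good such a discretization can be.

Several positive results are available. In [3], exact discretizations are obtained for band-limited wavelets. In [4], band-limited wavelets with subexponential decay are constructed, and in [5] the localization of radial profiles for tight frames is optimized. In [6] and [7], sufficiently fine regular grids are shown to give nearly tight frames for kernels such as the Mexican hat. In [8], general bounded continuous frames are sampled to give discrete frames, and in [9] the sampled frame of a bounded continuous Parseval frame is made nearly tight.

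The closest negative result known to us is in [10], where compactly supported radial refinable functions are shown not to exist in several dimensions. That result concerns a refinement equation on a lattice. We know of no earlier lower bound for discretizations of (1) with arbitrary centroids, smoothing factors and weights. The difficulty is that the errors made at different scales can cancel, as they do exactly for the Haar system.

In section II, we state a formula for the optimal node density in terms of the decay of the kernel and the error. The lower bound is proved in section III, and a matching kernel is constructed in section IV. In section V, the optimal density is found for the Mexican hat.

Throughout the paper, $r\ge2$, $|\cdot|$ is the Euclidean norm, "radial" refers to this norm, and $U_R=\{x:|x|\le R\}$. We write $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm i x\cdot\xi}dx$, and $\check f$ for the inverse transform. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line. An octave is an interval $[\tau,2\tau)$, and sums over octaves run over $\tau=2^l$, $l\in Z$.

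## II. Discretizations of distributed RBF networks

Let $v:[1,\infty)\to[0,\infty]$ be nondecreasing and right-continuous, with $v(t)\ge6r\log t$. We denote by $\mathcal K(v)$ the set of real radial kernels with
$$\|K\|_2=1,\qquad \int K=0,\qquad \int_{|x|>t}K^2\le e^{-v(t)}\quad(t\ge1).$$
Put $v=0$ on $[0,1)$. Summing over dyadic shells, with the Cauchy–Schwarz inequality, gives
$$\big\||x|K\big\|_2\le C,\qquad \int_{|x|\ge t}(1+|x|)|K|\le Ce^{-v(t)/4}\quad(t\ge0). \tag{2}$$
Under this decay, $\int K=0$ is equivalent to $c_K<\infty$.

A *discretization* consists of countably many nodes
$$h_i(x)=\tau_i^{-r/2}K_i\Big(\frac{x-z_i}{\tau_i}\Big),$$
with the $K_i$ taken from a finite set of kernels of unit norm, and of real weights $w_i$ such that, for some $B\ge2$,
$$\sum_i|w_i|\,|\langle f,h_i\rangle|^2\le B\|f\|_2^2\qquad(f\in L^2). \tag{3}$$
Taking $f=h_i$ shows that $|w_i|\le B$. The *error* is $\|S-I\|_{L^2\to L^2}$, where
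$$Sf=\sum_iw_i\langle f,h_i\rangle h_i .$$
The *density* is
$$D=\sup_{z,\tau}\#\{i:\ |z_i-z|\le\tau,\ \tau\le\tau_i<2\tau\}.$$
With one kernel $K$, the operator $S$ is a quadrature rule for (1), and its partial sums belong to $S_1(K)$. If the weights are positive and the error is at most $1/2$, we may take $B=2$.

For $0\le\varepsilon\le1/2$, put $L=\log(1/\varepsilon)\in(0,\infty]$ and
$$\Lambda=1+\int_1^\infty\min\{v(t),L\}\frac{dt}{t^2}.$$

**Theorem 1:** Let $r\ge2$, let $v$ be as above, and let $0\le\varepsilon\le1/2$.

(i) Every discretization with kernels in $\mathcal K(v)$ and error at most $\varepsilon$ satisfies
$$\Lambda\le C(D^{1/r}+\log B).$$
In particular, $D\ge c\Lambda^r$ if the weights are positive.

(ii) If $\Lambda<\infty$, there is a discretization with one kernel in $\mathcal K(v)$, a regular dyadic grid and equal positive weights, whose error is at most $\varepsilon$ and whose density is at most $C\Lambda^r$.

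The constants depend neither on $v$ nor on the number of kernels. The table lists the optimal density for positive weights as $\varepsilon\to0$, with constants that may also depend on $\alpha$.

| $v(t)-6r\log t$ | Order of the optimal density |
|---|---|
| $\infty$ (support in the unit ball) | $L^r$ |
| $t^\alpha$, $\alpha>1$ | $L^{r(1-1/\alpha)}$ |
| $t$ | $(\log L)^r$ |
| $t/\log(e+t)$ | $(\log\log L)^r$ |
| $t^\alpha$, $0<\alpha<1$ | $1$, and $\varepsilon=0$ is attained |

Taking $\varepsilon=0$ gives the following.

**Corollary:** For $r\ge2$, an exact discretization of finite density with kernels in $\mathcal K(v)$ exists if and only if $\int_1^\infty v(t)t^{-2}dt<\infty$.

A dilation of the kernels preserves finite density. Thus no finite set of exponentially decaying radial wavelets has an exact discretization of finite density, even with signed weights satisfying (3).

Both radial symmetry and $r\ge2$ are needed. The Haar basis of $L^2(R^r)$ is exact and has compactly supported generators. For $r=1$, there are tight frames whose compactly supported generators are all even about their centers [11].

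## III. The lower bound

The proof has three steps. Radial symmetry first allows us to move the energy of each node to its centroid. A dimension count then removes all nodes of large scale. What remains is a function of one variable, to which the logarithmic integral applies.

Fix a discretization with $D<\infty$ and error at most $\varepsilon\le1/2$. Lemmas 1 and 2 use only $\int K_i=0$ and the case $t=0$ of (2). These imply that the even profile $\eta_i$ of $\hat K_i$ satisfies $|\eta_i(s)|\le C|s|$ and $|\eta_i'(s)|\le C$.

For the nodes with $\tau\le\tau_i<2\tau$, and for $R\ge\tau$, covering by balls of radius $\tau$ gives
$$\#\{i:|z_i|\le R\}\le CD(R/\tau)^r,\qquad \sum_{|z_i|>R}|z_i|^{-r-1}\le \frac{CD}{\tau^rR}. \tag{4}$$

Choose a real $\beta\in C_c^\infty((1,2))$ with $\int\beta^2=1$, and put $A=\|\beta\|_{C^{2r+1}}\ge1$. Define
$$E_i(s)=\int\beta(a)^2\eta_i(sa)^2da,\qquad e_i=\tau_i^rE_i(\tau_i),\qquad u_i(a)=\beta(a)\tau_i^{r/2}\eta_i(\tau_ia).$$
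Let $\hat f_0(\xi)=\beta(|\xi|)(\sigma|\xi|^{r-1})^{-1/2}$, where $\sigma$ is the area of the unit sphere. Then $\|f_0\|_2=1$. The function $g_i=(f_0*h_i)(\cdot+z_i)$ is real and radial, and $\|g_i\|_2^2=\|u_i\|_2^2=e_i$.

With $\alpha(\tau)=\min\{1,\tau^{r/2+1}\}$, we have
$$\|u_i\|_2\le CA\alpha(\tau_i),\qquad \|u_i'\|_2+\big\||x|g_i\big\|_2\le CA\alpha(\tau_i)(1+\tau_i). \tag{5}$$
Indeed, $\||x|g_i\|_2\le C(\|u_i\|_2+\|u_i'\|_2)$ by Plancherel's theorem. For $\tau_i\le1$, use the pointwise bounds on $\eta_i,\eta_i'$. For $\tau_i\ge1$, use $\int_0^\infty(\eta_i^2+\eta_i'^2)s^{r-1}ds\le C$. Note also that, since $r\ge2$,
$$\sum_{\text{octaves}}\tau^{-r}\alpha(\tau)^2(1+\tau)\le C. \tag{6}$$

We need three summation estimates. First, for each fixed $s>0$,
$$\sum_{\tau_i\ge1,\ |z_i|\le2\tau_i}\tau_i^rE_i(s\tau_i)<\infty. \tag{7}$$
Each octave contains at most $CD$ of these nodes. Each term is at most $CA^2s^{-r}\int_{s\tau_i\le|\xi|\le2s\tau_i}|\hat K_i|^2$, and there are only finitely many kernels. This proves (7).

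Second, if $0\le c_i\le e_i$ and $c_i\le H\alpha(\tau_i)^2(1+\tau_i)$, then
$$\limsup_{R\to\infty}R^{-r}\sum_{|z_i|\le2R}c_i\le CDH. \tag{8}$$
Here (4) and (6) handle the nodes with $\tau_i\le R$, and (7) handles the others.

Third,
$$\sum_{|z_i|>2R}\int_{U_R}g_i(z-z_i)^2dz=o(R^r)\qquad(R\to\infty). \tag{9}$$
The nodes with $|z_i|\le2\tau_i$ contribute $O(1)$ by (7). For the others, $U_R-z_i$ lies in $\{|x|\ge|z_i|/2\}$ and covers at most a fraction $C(R/|z_i|)^{r-1}$ of each sphere about the origin. Since $g_i$ is radial, the corresponding term is at most $CR^{r-1}|z_i|^{-r-1}\||x|g_i\|_2^2$. By (4)–(6), these terms sum to $O(R^{r-1})$.

For a measure or a locally integrable function $\mu$, put
$$M(\mu)=\limsup_{R\to\infty}R^{-r}|\mu|(U_R).$$
If $M(\mu)<\infty$ and $k$ decreases rapidly, dominated convergence gives $M(\mu*k)\le\|k\|_1M(\mu)$. Fix a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $U_{1/2}$ and $\operatorname{supp}\hat\varphi\subset U_1$.

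**Lemma 1:** For $s>0$, let $m_s=\sum_iw_i\tau_i^rE_i(s\tau_i)\delta_{z_i}$. Then
$$M\big(m_s*s^r\varphi(s\,\cdot)-1\big)\le C\gamma,\qquad\text{where }\gamma=A^2BD\,\varepsilon^{c}.$$

*Proof:* Replacing $(z_i,\tau_i)$ by $(sz_i,s\tau_i)$ preserves $B$, $D$ and the error. Thus it suffices to treat $m=m_1=\sum w_ie_i\delta_{z_i}$.

Let $0<\delta\le1/16$, and put $\varphi_0=(8\delta)^r\varphi(8\delta\,\cdot)$ and $\varphi_1=\varphi-\varphi_0$. Then $\hat\varphi_1$ is supported in $4\delta\le|\omega|\le1$.

Consider first $\varphi_0$. The function
$$\rho(z)=\sum_iw_ig_i(z-z_i)^2=\langle Sf_0(\cdot-z),f_0(\cdot-z)\rangle$$
satisfies $|\rho-1|\le\varepsilon$. Split each $g_i^2$, and its integral $e_i$, into the parts inside and outside radius $\delta^{-1/2}$. This gives $\rho=\rho'+\rho''$ and $m=m'+m''$.

The outer part of $e_i$ is at most $\delta^{1/2}\|g_i\|_2\||x|g_i\|_2$. Hence (5), (8) and (9) give
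$$M(m'')+M(\rho'')\le CA^2BD\delta^{1/2}.$$
For the inner parts,
$$|(m'-\rho')*\varphi_0|\le\sum_i|w_i|e_i\,k(\cdot-z_i),\qquad k(x)=\sup_{|y|\le\delta^{-1/2}}|\varphi_0(x-y)-\varphi_0(x)|,$$
and $\|k\|_1\le C\delta^{1/2}$. Using (8) again, we obtain
$$M(m*\varphi_0-1)\le CA^2BD\delta^{1/2}+C\varepsilon. \tag{10}$$

Next consider $\varphi_1$. Let $p=\delta^{-1}p_0(\cdot/\delta)$, where $p_0$ is a fixed smooth even probability density supported in $[-1/2,1/2]$. Put $\tilde e_i=\|u_i*p\|_2^2$ and $\tilde m=\sum w_i\tilde e_i\delta_{z_i}$. Since $0\le e_i-\tilde e_i\le\delta\|u_i\|_2\|u_i'\|_2$, (5) and (8) give
$$M\big((m-\tilde m)*\varphi_1\big)\le CA^2BD\delta. \tag{11}$$
Moreover,
$$\tilde e_i=\iint q(s,t)\,\tau_i^r\eta_i(\tau_is)\eta_i(\tau_it)\,ds\,dt,\qquad q(s,t)=\beta(s)\beta(t)(p*p)(s-t).$$

For $\omega\ne0$, the map $\xi\mapsto(s,t)=(|\xi|,|\xi-\omega|)$ carries Lebesgue measure to the measure with density
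$$J(s,t,\omega)=\frac{\sigma' st}{|\omega|}(s^2-x^2)^{(r-3)/2},\qquad x=\frac{s^2-t^2+|\omega|^2}{2|\omega|},$$
on $|s-t|<|\omega|<s+t$. Here $\sigma'$ is the area of $S^{r-2}$, equal to $2$ when $r=2$. This step has no analogue for $r=1$.

If $(s,t)\in\operatorname{supp}q$ and $\omega\in\operatorname{supp}\hat\varphi_1$, then $|s^2-t^2|\le4\delta$, so $|x|\le5/8$ while $s\ge1$. Consequently
$$T(\xi,\xi')=\frac{q(|\xi|,|\xi'|)\,\hat\varphi_1(\xi-\xi')}{J(|\xi|,|\xi'|,\xi-\xi')},$$
extended by zero, is smooth and supported in $U_2\times U_2$. Its $C^{2r+1}$ norm is at most $CA^2\delta^{-C}$.

Its Fourier series on $[-3,3]^{2r}$ expresses the integral operator with kernel $T$ as an absolutely convergent sum of rank-one operators. Thus its trace norm is at most $CA^2\delta^{-C}$. Its trace is zero, because $T(\xi,\xi)=0$. The same holds for the unitarily equivalent operator $T_z$ with kernel $T(\xi,\xi')e^{2\pi\mathrm i z\cdot(\xi-\xi')}$.

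Since $\hat h_i(\xi)=e^{-2\pi\mathrm i z_i\cdot\xi}\tau_i^{r/2}\eta_i(\tau_i|\xi|)$, the choice of $J$ gives
$$\iint T_z(\xi,\xi')\hat h_i(\xi)\overline{\hat h_i(\xi')}\,d\xi\,d\xi'=\tilde e_i\,\varphi_1(z-z_i).$$
We multiply by $w_i$ and sum, which is justified by (3) and the rank-one expansion. With $S$ acting on the Fourier side, we get
$$|\tilde m*\varphi_1(z)|=|\operatorname{tr}(T_zS)|=|\operatorname{tr}(T_z(S-I))|\le CA^2\varepsilon\delta^{-C}. \tag{12}$$

Finally, add (10)–(12) and take $16\delta$ to be a small power of $\varepsilon$. If $\varepsilon=0$, let $\delta\to0$. □

The next lemma removes a range of scales. Its dimension count is in the spirit of Landau's density theorem [12]. We write $K^1,\dots,K^n$ for the distinct kernels, and $\eta^k,E^k$ for the associated functions.

**Lemma 2:** There is $c_0=c_0(r)>0$ with the following property. Let $\lambda\ge1$, and let $\mathcal I\subset[1,\infty)$ be an interval such that, along a sequence $R\to\infty$,
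$$\#\{i:\ \tau_i\in\mathcal I,\ \tau_i\le R,\ |z_i|\le2R\}\le c_0(\lambda R)^r. \tag{13}$$
Then there are measures $\nu_1,\dots,\nu_n$ on $(0,\infty)$ that vanish on the interior of $\mathcal I$, are positive if the weights are positive, and satisfy $\sum_k|\nu_k|([\tau,2\tau))\le CBD$ for all $\tau$. For these measures, the function
$$F(s)=\sum_k\int E^k(s\tau)\,d\nu_k(\tau)$$
satisfies $|F(s)-1|\le C\gamma$ whenever $|s|\ge2\lambda$.

*Proof:* Let $\Phi$ be a tensor product of Meyer scaling functions [6]. It is a real Schwartz function with orthonormal integer translates, and $\operatorname{supp}\hat\Phi\subset U_{\sqrt r}$. Put $a=\lambda/(2\sqrt r)$.

For suitable $c_0$ and all large $R$, the orthonormal functions $a^{r/2}\Phi(ax-j)$, with $j\in Z^r$ and $|j|\le aR$, span a space of dimension $d\ge2c_0(\lambda R)^r$. The subspace of functions vanishing at the centroids counted in (13) has dimension at least $d/2$. Let $\psi_R$ be the average of the squares of a real orthonormal basis of this subspace.

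Then $\psi_R\ge0$, $\int\psi_R=1$ and $\operatorname{supp}\hat\psi_R\subset U_\lambda$, and $\psi_R$ vanishes at those centroids. Completing the basis to one of the whole space shows that
$$\psi_R(x)\le\frac2d\sum_{|j|\le aR}a^r\Phi(ax-j)^2\le CR^{-r}\big(1+\operatorname{dist}(x,U_R)\big)^{-r-1}. \tag{14}$$

Fix $s\ge2\lambda$. Since $\psi_R=\psi_R*s^r\varphi(s\,\cdot)$, Lemma 1 and (14) give
$$\limsup_{R\to\infty}\Big|\sum_iw_i\tau_i^r\psi_R(z_i)E_i(s\tau_i)-1\Big|\le C\gamma. \tag{15}$$
By (5), $E^k(t)\le CA^2\min\{t^2,t^{-r}\}$, which is summable over octaves.

The nodes with $|z_i|>2\max\{R,\tau_i\}$ contribute $o(1)$ to (15), by (4) and (14). Those with $\tau_i>R$ and $|z_i|\le2\tau_i$ contribute $o(1)$ by (7). Those counted in (13) contribute zero. Hence (15) remains true when the sum is restricted to $\tau_i\notin\mathcal I$, $\tau_i\le R$.

Let $\nu_k^R$ be the sum of $w_i\tau_i^r\psi_R(z_i)\delta_{\tau_i}$ over these remaining nodes with $K_i=K^k$. By (4) and (14), the combined variation of the $\nu_k^R$ on any octave is at most $CBD$. Pass to vague limits along a subsequence. The summable bound on $E^k$ permits passage to the limit in (15) for every $s\ge2\lambda$. Since $F$ is even, the proof is completed. □

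*Proof of Theorem 1 (i):* Fix $\beta$, so that $A\le C$. By (4), condition (13) holds with $\mathcal I=[1,\infty)$ and $\lambda=CD^{1/r}$. The measures $\nu_k$ are then carried by $(0,1]$, and $F(0)=0$.

Put $N=\lambda BD\ge2$. If the bound $C\gamma$ in Lemma 2 exceeds $1/2$, then $\Lambda\le1+L\le C\log N$, and we are done. We may therefore assume $F(2\lambda)\ge1/2$.

The profile $\eta^k$ is the Fourier transform of $\kappa(p)=\int_{R^{r-1}}K^k(p,x')dx'$. Thus the derivative of $(\eta^k)^2$ is the transform of $-2\pi\mathrm i p(\kappa*\kappa)(p)$. By (2), the $L^1$ norm of this function on $|p|\ge t$ is at most $Ce^{-v(t/2)/4}$.

The dilation factors $\tau a$ occurring in $F$ are at most $2$, and $\sum_k\int\tau\,d|\nu_k|\le CBD$. Differentiating under the integral therefore gives $F'=\hat\mu$, where
$$|\mu|(\{|p|\ge t\})\le CBD\,e^{-v(t/4)/4}\qquad(t\ge0). \tag{16}$$

Let $G(s)=F(s+2\lambda)-F(s)$. Then $G=\hat\mu_1$ with $|\mu_1|\le2\lambda|\mu|$. Also $G(0)\ge1/2$, and $|G(s)|\le C\gamma$ for $|s|\ge4\lambda$. With $p_0$ as in Lemma 1, define
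$$Q=(G\hat p_0)^2\ge0,\qquad Y(p)=\int_{-4\lambda}^{4\lambda}Q(s)e^{2\pi\mathrm i ps}ds .$$
The function $Y$ is entire of exponential type at most $8\pi\lambda$, and $|Y|\le Y(0)$ on the real line. Since $Q(0)\ge1/4$ and $|Q'|\le CN^2$, we have $Y(0)\ge cN^{-2}$.

On the real line, $Y$ differs from $\check Q=\mu_1*\mu_1*p_0*p_0$ by at most $C\gamma^2$. Thus (16) gives, for $|p|\ge16$,
$$|Y(p)|\le CN^2\big(e^{-v(|p|/16)/4}+\varepsilon^c\big),$$
and hence
$$\log\frac{|Y(p)|}{Y(0)}\le C\log N-c\min\{v(|p|/16),L\}. \tag{17}$$

We now use the classical Poisson inequality for entire functions of exponential type that are bounded on the real line [13, Chapter III]. For $y\neq0$, it reads
$$\log\frac{|Y(x+\mathrm iy)|}{Y(0)}\le8\pi\lambda|y|+\frac1\pi\int\frac{|y|}{(p-x)^2+y^2}\log\frac{|Y(p)|}{Y(0)}\,dp .$$
The average of the left side over the unit circle is nonnegative, by subharmonicity. The logarithm on the right is nonpositive, and the averaged Poisson kernel is at least $c/(1+p^2)$. Therefore
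$$\int\log\frac{|Y(p)|}{Y(0)}\,\frac{dp}{1+p^2}\ge-C\lambda .$$
Together with (17), this yields $\Lambda\le C(\lambda+\log N)\le C(D^{1/r}+\log B)$. □

## IV. Construction of optimal kernels

We first recall Daubechies' estimate for regular grids [6, Chapter 3], in which $K$ need not be normalized. Take the smoothing factors $d^j$, $j\in Z$, the centroids $d^jk/\ell$, $k\in Z^r$, and the common weight $\theta\ell^{-r}$. For $\hat f\in C_c(R^r\setminus\{0\})$, Parseval's identity for Fourier series gives
$$\langle Sf,f\rangle=\theta\sum_{j,k}\int\hat f(\xi)\overline{\hat f(\xi+d^{-j}\ell k)}\,\hat K(d^j\xi)\hat K(d^j\xi+\ell k)\,d\xi .$$
The Cauchy–Schwarz inequality and a density argument then give
$$\|S-I\|\le\sup_{\xi\ne0}\Big|\theta\sum_j\hat K(d^j\xi)^2-1\Big|+\theta\sup_{\xi\ne0}\sum_j\sum_{k\ne0}|\hat K(d^j\xi)\hat K(d^j\xi+\ell k)|. \tag{18}$$

As in [3], we need a partition of unity by squares. To obtain one with arbitrary prescribed decay, we combine Ingham's infinite convolution [14] with a Wiener–Hopf factorization of a function bounded away from zero.

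*Proof of Theorem 1 (ii):* Let $C_1\ge1$ be a large constant depending only on $r$. The constants $C$ below are independent of $C_1$ until it is fixed. Put $\lambda=64(C_1+\Lambda)$ and
$$V(t)=\begin{cases}2C_1+2\min\{v(16t/\lambda),L\},&t\ge\lambda/16,\\0,&0\le t<\lambda/16.\end{cases}$$
The function $V_0(t)=V(t)+2\log^+(t/4)$ satisfies $\int_0^\infty V_0(t)t^{-2}dt\le1$.

For $k\ge1$, let $t_k=\inf\{t:V_0(t)\ge k\}$. Then
$$\sum_k\frac1{t_k}=\int_0^\infty\#\{k:t_k<t\}\frac{dt}{t^2}\le1 .$$
Let $u$ be the infinite convolution of the uniform probability densities on $[-1/(2t_k),1/(2t_k)]$. It is smooth and supported in $[-1/2,1/2]$. The transform of the $k$th factor has modulus at most $1/e$ for $|p|\ge t_k$, so $|\check u(p)|\le e^{1-V_0(|p|)}$.

Put $b=2^{-1/2}\,1_{[3/2,9/2]}*u$. Then $0\le b\le2^{-1/2}$, $\operatorname{supp}b\subset[1,5]$, and $b=2^{-1/2}$ on $[2,4]$. Furthermore,
$$|\check b(p)|+|(\check b*\check b)(p)|\le C(1+|p|)^{-3}e^{-V(|p|/2)}. \tag{19}$$

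Let $P_t$ be the orthogonal projection of $L^2(R)$ that restricts the inverse Fourier transform to $(t,\infty)$. Define
$$a=\exp\big(P_0\log(1-b^2)\big).$$
Then $|a|^2=1-b^2\ge1/2$ and $\|a-1\|_2\le C$. By the exponential series, the inverse transforms of $a$ and $1/a$ are supported in $[0,\infty)$. Hence that of $1/\bar a$ is supported in $(-\infty,0]$. Since $a=(1-b^2)/\bar a$, it follows for $t>0$ that
$$P_t(a-1)=-P_t\big(P_t(b^2)/\bar a\big),\qquad \|P_t(a-1)\|_2\le\sqrt2\,\|P_t(b^2)\|_2 .$$
Using (19) and the Cauchy–Schwarz inequality on dyadic intervals, we obtain
$$\int_{|p|\ge t}(1+|p|)\,|(a-1)^\vee(p)|\,dp\le Ce^{-V(t/2)}\qquad(t\ge0). \tag{20}$$

Now let
$$\zeta(s)=2a(s)b(s)\big(1-2b(s/2)^2\big).$$
This function is supported in $[1,4]$. For $1\le s\le2$,
$$|\zeta(s)|^2+|\zeta(2s)|^2=4b(s)^2\big(1-b(s)^2\big)+\big(1-2b(s)^2\big)^2=1 .$$
To obtain a single real kernel, we place the real and imaginary parts in disjoint frequency bands:
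$$\eta(s)=\operatorname{Re}\zeta(|s|)+\operatorname{Im}\zeta(|s|/4).$$
Then $\eta$ is real, even and supported in $1\le|s|\le16$, and $\sum_j\eta(2^js)^2=1$ for $s\ne0$. Each term of $\zeta$ has at most four factors, so (19) and (20) imply
$$\int_{|p|\ge t}(1+|p|)|\check\eta(p)|\,dp\le Ce^{-V(t/8)}\qquad(t\ge0). \tag{21}$$

Next we truncate in space. Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. For $t\ge1$, define $\eta_t$ by
$$\check\eta_t(p)=\chi(p/t)\check\eta(p)-c_t\chi(p),$$
with $c_t$ chosen so that $\eta_t(0)=0$. Put $\eta_\infty=\eta$.

Since $\eta(0)=0$, (21) bounds $|c_t|$, $|\eta-\eta_t|$ and $|(\eta-\eta_t)'|$ by $Ce^{-V(t/16)}$. Also $|(\eta-\eta_t)(s)|\le C(1+|s|)^{-2r-2}$, because $\eta_t=\eta*t\hat\chi(t\,\cdot)-c_t\hat\chi$. Combining these bounds gives
$$|(\eta-\eta_{\lambda t})(s)|\le Ce^{-C_1-\min\{v(t),L\}}\min\{|s|,|s|^{-r-1}\}\qquad(t\ge1). \tag{22}$$

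Let $\hat K_t(\xi)=\eta_t(|\xi|)$. By the Paley–Wiener theorem, the inverse transform of $\cos(2\pi p|\xi|)$ is supported in $U_{|p|}$. Hence $K_t$ is supported in $U_t$.

Let $T=\inf\{t\ge1:v(t)\ge L\}$, which is infinite exactly when $\varepsilon=0$, and take $K=K_{\lambda T}$. Since $\int_0^\infty\eta^2ds/s=\log2$, (22) gives $\|K\|_2\ge c$ for large $C_1$. For $1\le t<T$,
$$\int_{|x|>\lambda t}K^2\le\|K_{\lambda T}-K_{\lambda t}\|_2^2\le Ce^{-2C_1-2v(t)},$$
and for $t\ge T$ the left side vanishes. Thus, for large $C_1$, the normalized dilate $K(\lambda\,\cdot)/\|K(\lambda\,\cdot)\|_2$ belongs to $\mathcal K(v)$.

Finally, apply (18) to $K$ with $d=2$, $\ell=64$ and $\theta=1$. For the profile $\eta$, both terms vanish. Put $\Omega(s)=\min\{s,s^{-r-1}\}$ for $s>0$, and $\Omega(0)=0$. Then $|\eta|\le C\Omega$ and $|\eta-\eta_{\lambda T}|\le Ce^{-C_1}\varepsilon\,\Omega$ on $[0,\infty)$. Therefore
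$$\|S-I\|\le Ce^{-C_1}\varepsilon\sup_{\xi\neq0}\sum_j\Omega(2^j|\xi|)\sum_k\Omega(|2^j\xi+64k|)\le Ce^{-C_1}\varepsilon .$$
This is at most $\varepsilon$ once $C_1$ is fixed large enough.

In terms of the dilated kernel, the smoothing factors are $\lambda2^j$ and the centroids have spacing $2^j/64$. Hence $D\le(128\lambda+1)^r\le C\Lambda^r$. □

## V. The Mexican hat

By Theorem 1, the best kernels with Gaussian decay need a density of order $L^{r/2}$. The most familiar kernel with this decay is the Mexican hat, whose profile $\eta(s)$ is a constant multiple of $s^2e^{-s^2/2}$. It needs one more factor of $L$, however its nodes are placed.

**Theorem 2:** Let $r\ge2$ and $0<\varepsilon\le1/2$. The least density of a discretization with the Mexican hat kernel, positive weights and error at most $\varepsilon$ lies between $cL^{1+r/2}$ and $CL^{1+r/2}$.

*Proof:* For the upper bound, let $N\ge1$ and apply (18) with $d=e^{1/N}$, $\ell=\sqrt N$ and $\theta=1/(Nc_K)$. By Poisson summation in $j$, the first term is at most
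$$\sum_{k\in Z\setminus\{0\}}|\Gamma(2+\pi\mathrm ikN)|\le Ce^{-N}.$$
Since $|y|^2+|y+\ell k|^2\ge N|k|^2/2$, we also have
$$|\hat K(y)\hat K(y+\ell k)|\le C\min\{|y|,1\}\,e^{-|y|^2/6}e^{-N|k|^2/12}.$$
Thus the second term is at most $Ce^{-N/12}$. The density is at most $CN^{1+r/2}$, and $N=CL$ suffices.

For the lower bound, let $N=\lceil C_2D^{2/(r+2)}\rceil$ with $C_2\ge2$ large. Divide $[1,2)$ into $N$ equal intervals. Along a sequence $R\to\infty$, one fixed interval $\mathcal I=[\tau_0,\tau_0+1/N)$ contains the smoothing factors of at most $CDR^r/N$ nodes with $|z_i|\le2R$. So (13) holds with $\lambda=\sqrt N$.

Apply Lemma 2 with $\beta$ supported in $(1,1+1/(4N))$ and $A\le CN^C$. Let $\tilde\nu$ be the image of $\beta(a)^2da\,d\nu_1(\tau)$ under $(a,\tau)\mapsto a\tau$. This positive measure vanishes on $(\tau_0+1/(2N),\tau_0+1/N)$, and
$$\Big|\int\eta(s\tau)^2d\tilde\nu(\tau)-1\Big|\le CN^C\varepsilon^c\qquad(s\ge2\sqrt N).$$

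Let $\tau_*$ be the midpoint of that gap. Substitute $t=2^{-\tau^2/\tau_*^2}$ and $s^2=k(\log2)/\tau_*^2$, for integers $k\ge24N$. Then $\eta(s\tau)^2$ is a constant multiple of $k^2t^k\log^2t$. We obtain a positive measure $\mu$ on $(0,1)$ such that
$$\Big|\int t^kd\mu-\int t^kd\mu_0\Big|\le CN^C\varepsilon^c\qquad(k\ge24N), \tag{23}$$
where $d\mu_0=\log(1/t)\,dt/t$ has moments $k^{-2}$. The measure $\mu$ vanishes on $|2t-1|<h$, with $h=c/N\le1/N$.

We detect this gap with a polynomial of Chebyshev–Markov–Stieltjes type. Let $n$ be the least odd integer exceeding $C_3/h$, where $C_3\ge2$, and let $T_n$ be the Chebyshev polynomial. Put $y=2t-1$ and
$$P(t)=(1-y^2)^{24N}(h^2-y^2)\Big(\frac{T_n(y)}{ny}\Big)^4 .$$
This polynomial is divisible by $t^{24N}$, and the absolute values of its coefficients sum to at most $e^{CN}$. It is nonpositive for $|y|\ge h$, so $\int P\,d\mu\le0$.

On the other hand, $|T_n(y)|=|\sin(n\arcsin y)|$ is at most $1$ on $[-1,1]$, and is at least $n|y|/2$ for $|y|\le1/n$. Also $(1-y^2)^{24N}\log(1/t)/t\le C$. Hence, for large $C_3$,
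$$\int P\,d\mu_0\ge\frac{ch^2}{n}-\frac{C}{n^4h}\ge cN^{-3}.$$
Now (23) yields $cN^{-3}\le e^{CN}\varepsilon^c$. Therefore $L\le CN\le CD^{2/(r+2)}$, which completes the proof. □

## VI. Concluding remarks

In this paper, we found how far the discretization proposed in [1] can be carried for radial kernels in dimension $r\ge2$. For positive weights and each decay class $\mathcal K(v)$, Theorem 1 gives the optimal node density up to constants depending only on $r$. One suitably designed kernel on a regular dyadic grid attains it, so irregular nodes and additional kernels can gain at most a constant factor. Theorem 2 shows that the Mexican hat falls short of the optimum for Gaussian decay by a factor of order $\log(1/\varepsilon)$.

These results concern quadrature rules, in which each output weight is a fixed multiple of the corresponding wavelet coefficient. They give no lower bound for networks whose output weights come from a dual frame or from nonlinear optimization.

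Issues left for further study include the dependence of the constants on $r$, kernels whose tail energy decays more slowly than $t^{-6r}$, and whether a single radial kernel with an exact discretization of finite density must be band-limited.
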